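# How Far Beyond the Query Radius Can One Learn Robustly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourdeau, Kanade, Kwiatkowska and Worrell (2022b) proved that local equivalence queries of radius $\lambda$ cannot give distribution-free exact-in-the-ball robustness against a budget $\rho>\lambda$. Their hard distribution is a point mass. We determine how much of this obstruction survives under the *uniform* distribution.

For conjunctions, 1-decision lists and monotone $k$-decision lists, the sample complexity is $\exp(\Theta((\rho-\lambda)^2/\rho))$ up to polynomial factors. Robustness therefore extends about $\sqrt{\lambda\log n}$ bits past the query radius. Our main result is that this square-root gain disappears for general formulas of bounded width. For every $k$ above an absolute constant and all $\lambda<\rho\le n/6$, learning $k$-CNF formulas takes $\Omega(3^{\rho-\lambda})$ examples, even with unlimited local queries. This is optimal up to the base of the exponent. The proof constructs a linear code of length $n$, defined by parity checks of bounded weight, whose distance from a random point has mean $3n/16+O(1)$ and *variance $O(1)$*.

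A second construction shows that the square-root law already fails for 2-CNF formulas. We finish by determining the local membership query complexity of monotone conjunctions, which Gourdeau et al. left open.

## 1 Introduction

A hypothesis is robust in the *exact-in-the-ball* sense if it agrees with the target on the whole perturbation region of most test points. With random examples alone, such a guarantee requires distributional assumptions (Gourdeau et al., 2019). Gourdeau et al. (2022b) therefore introduced the local equivalence query (LEQ) oracle as a model of adversarial training. The oracle searches for an error of the current hypothesis within distance $\lambda$ of a training point. They obtained distribution-free guarantees when $\lambda$ equals the adversary's budget $\rho$, and ruled them out when $\lambda<\rho$.

The case $\lambda<\rho$ arises whenever the attack at test time is stronger than the one used in training. Under the uniform distribution, learning is still possible in this case. Even with $\lambda=0$, decision lists can be learned against $\log n$ bit flips (Gourdeau et al., 2022a). We ask how large $\rho-\lambda$ can be in general, and whether it grows with $\lambda$.

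### 1.1 Our Contributions

All results concern the uniform distribution on $\{0,1\}^n$, and the width $k$ is fixed.

**An Optimal Lower Bound for Bounded-Width Formulas.** For $k\ge858$, learning $k$-CNF formulas, and hence $k$-decision lists, takes $\Omega(3^{\rho-\lambda})$ examples (Theorem 4). This holds even if the learner sees every label within distance $\lambda$ of its sample. The largest feasible gap $\rho-\lambda$ is thus $\Theta(\log n)$, whether $\lambda$ is zero or linear in $n$. We have not optimized the constant 858.

**A Code with Bounded Distance Fluctuations.** The distance from a random point to a subcube has variance proportional to its mean. We show that constraints of bounded width can give a linear mean and a bounded variance (Theorem 5). To our knowledge, no such example was known.

**The Extent of the Square-Root Law.** For conjunctions, 1-decision lists and monotone $k$-decision lists, the feasible gap is $\Theta(\sqrt{\lambda\log n}+\log n)$ (Theorem 9). For 2-CNF formulas it is below $2\lambda^{0.49}$ once $\lambda\ge\log^{101}n$ (Theorem 11). So $k$-decision lists obey the square-root law if and only if $k=1$. Local queries also separate monotone from general decision lists, which have the same robustness threshold without queries.

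**Local Membership Queries.** We determine the exponent of the joint sample and query complexity of monotone conjunctions at every positive query radius (Theorem 13). This answers the third open question of Gourdeau et al. (2022b).

### 1.2 Related Work

**Robust Learning from Random Examples.** The robustness threshold is $\Theta(\log n)$ for monotone conjunctions, monotone decision lists and $k$-decision lists (Gourdeau et al., 2019, 2021, 2022a). The last of these papers proves a $2^{\Omega(\rho)}$ lower bound using conjunctions of length $2\rho$. Diochnos et al. (2020) derive lower bounds from concentration of measure. By Theorem 9, no argument based on conjunctions can prove Theorem 4.

**Learning with Local Queries.** Local membership queries (LMQ) are due to Awasthi et al. (2013). Gourdeau et al. (2022b) prove an $\Omega(2^\rho)$ LMQ lower bound for conjunctions, which relies on negated literals. Gourdeau (2023) bounds the *number* of LEQs from below by a restricted Littlestone dimension. Our lower bounds in Section 3 allow any number of queries.

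**Sparse Codes and Fluctuations.** The closest construction to ours is that of Wainwright and Martinian (2009). They apply a sparse random generator matrix to a low-density parity-check code and attain the rate-distortion bound. We borrow this architecture. However, their inner bits are hidden variables that do not count towards the distance, whereas every variable of a formula counts. Our new ingredient is a four-bit encoding that cancels the effect of those bits. We also need the distance to within $O(1)$ rather than $o(n)$.

Distances to linear codes are also studied by Iceland and Samorodnitsky (2015) and Bazzi (2015). Our moment calculations follow the pattern of the random energy model (Derrida, 1981), and Theorem 5 is an extreme case of superconcentration (Chatterjee, 2014).

## 2 Problem Set-Up

Throughout, $x$ is uniform on the hypercube, $d$ is the Hamming distance, and $B_r(x)$ is the ball of radius $r$. For a set $A$, let
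$$V_r(A)=\Pr\big(d(x,A)\le r\big).$$
The robust risk of a hypothesis $h$ against a target $c$ is $\mathsf R_\rho(h,c)=V_\rho(\{h\ne c\})$. A $\rho$-robust learner outputs $h$ with $\mathsf R_\rho(h,c)\le\epsilon$ with probability at least $1-\delta$. All our lower bounds take $\delta=1/4$.

Given $h$ and a sample point $x$, the $\lambda$-LEQ oracle either confirms that $h=c$ on $B_\lambda(x)$ or returns a counterexample in that ball. The $\lambda$-LMQ oracle returns the label of a chosen point in such a ball. We call a learner *$\lambda$-local* if it is given the restriction of $c$ to $B_\lambda(x)$ for every sample point $x$. Such a learner can simulate both oracles. We place no limit on its running time or hypotheses.

A $k$-decision list ($k$-DL) is a sequence of rules, each consisting of a conjunction of at most $k$ literals and a label. The first satisfied rule gives the output. The list is *monotone* if all its literals are positive. Every $k$-CNF is a $k$-DL. A CNF is *unate* if no variable occurs with both signs. We identify a formula with its set of solutions.

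**Definition 1.** A class has *extrapolation threshold* $f(n)$ at radius $\lambda(n)$ if both of the following hold.

1. Whenever $\rho-\lambda=O(f)$, it is $\rho$-robustly learnable with $\lambda$-LEQs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.
2. Whenever $\rho-\lambda=\omega(f)$, every $\lambda$-local $\rho$-robust learner needs superpolynomially many examples.

Two standard arguments reduce this question to a comparison of $V_\lambda$ and $V_\rho$. The first is the two-target argument of Gourdeau et al. (2019).

**Lemma 2.** *Suppose that two concepts in the class disagree exactly on $A$, and that $V_\rho(A)>2\epsilon$. Then a $\lambda$-local $\rho$-robust learner with accuracy $\epsilon$ needs $m\ge1/(2V_\lambda(A))$ examples.*

*Proof.* Run the learner on both targets $c_0,c_1$ with the same sample points and coins. With probability at least $1-mV_\lambda(A)$, no sample ball meets $A$, and both runs output the same $h$. Since $V_\rho(A)\le\mathsf R_\rho(h,c_0)+\mathsf R_\rho(h,c_1)$, one of the runs then fails. Hence $1-mV_\lambda(A)\le1/2$. ∎

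The second is Angluin's (1988) simulation of equivalence queries by sampling.

**Lemma 3.** *There is $P=O(n^{2k})$ with the following property. Suppose that every $k$-CNF $A$ with $V_\rho(A)\ge\epsilon/P$ has $V_\lambda(A)\ge\gamma$. Then $k$-DL is $\rho$-robustly learnable with $\lambda$-LEQs in time $\mathrm{poly}(n)\log(2/\delta)/\gamma$. For 1-DL and monotone $k$-DL, the assumption is needed only for unate formulas.*

*Proof.* Let $F=O(n^k)$ be the number of permitted conjunctions. Decision lists over them have a polynomial-time online learner that makes $M=O(F^2)$ mistakes and whose hypotheses are lists over the same conjunctions (Helmbold et al., 1990; Blum, 1998).

Test its current hypothesis by LEQs at $\lceil\gamma^{-1}\ln((M+1)/\delta)\rceil$ fresh examples. If a counterexample appears, update and repeat. Otherwise output the hypothesis. With probability at least $1-\delta$, the output satisfies $\mathsf R_\lambda(h,c)<\gamma$.

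Split $\{h\ne c\}$ according to the first satisfied rule of each list. This gives at most $P=(F+1)^2$ pieces, each a $k$-CNF. Every piece has $V_\lambda<\gamma$, and hence $V_\rho<\epsilon/P$. Summing gives $\mathsf R_\rho(h,c)<\epsilon$.

For $k=1$, a nonempty piece is unate. For monotone lists, a piece consists of positive unit clauses and all-negative clauses. Deleting the variables of the former from the latter gives an equivalent unate formula. ∎

## 3 Robust Learning Beyond the Query Radius

In this section $0\le\lambda<\rho$ are integers. Section 3.1 derives the main lower bound from the existence of a code, which Section 3.2 constructs. Section 3.3 proves the square-root law, and Section 3.4 shows that it fails at width two.

### 3.1 An Optimal Lower Bound for Bounded-Width Formulas

**Theorem 4.** *For every $\epsilon<1/2$ there is $\kappa>0$ such that the following holds for all $k\ge858$ and $\lambda<\rho\le n/6$. Every $\lambda$-local $\rho$-robust learner for $k$-CNF with accuracy $\epsilon$ needs at least $\kappa\,3^{\rho-\lambda}$ examples.*

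The hard target is the indicator of the following code.

**Theorem 5.** *There is a constant $C\ge1$ such that, for every sufficiently large multiple $N$ of 12, some linear code $A\subseteq\mathbb F_2^{4N}$ defined by parity checks of weight at most 858 satisfies*

1. $\mathbb E\big[(d(x,A)-3N/4)^2\big]\le C$;
2. $\Pr\big(d(x,A)\le 3N/4-t\big)\le C\,3^{-t}$ *for every integer $t$.*

*Proof of Theorem 4.* At least one example is always needed. After decreasing $\kappa$, we may therefore assume that $\rho$ is large.

Fix a positive integer $t_0$ with $C/t_0^2<1-2\epsilon$. Choose a multiple $N$ of 12 with $\rho-9<3N/4+t_0\le\rho$. Then $4N\le16\rho/3\le n$. Impose the code $A$ on the first $4N$ variables and leave the others free. A parity check of weight at most $k$ is a $k$-CNF, so this defines a $k$-CNF.

Part 1 and Markov's inequality give $V_\rho(A)>2\epsilon$. Part 2 gives $V_\lambda(A)\le C3^{t_0+9}3^{-(\rho-\lambda)}$. Apply Lemma 2 to this formula and an unsatisfiable one. ∎

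The exponent is optimal. A modification of the argument of Gourdeau et al. (2022a), given in Appendix B, shows that time $\mathrm{poly}(n/\epsilon)\,2^{O(\rho-\lambda)}\log(2/\delta)$ suffices.

**Corollary 6.** *For fixed $k\ge858$ and every $\lambda\le n/8$, the extrapolation threshold of $k$-CNF and of $k$-DL is $\log n$.*

Budgets above $n/6$ are covered because the robust risk is nondecreasing in $\rho$.

### 3.2 A Code with Bounded Distance Fluctuations

**The blocks.** For $z\in\mathbb F_2^4$, put
$$p(z)=z_1+z_2+z_3+z_4,\qquad q(z)=(z_1+z_2,\;z_1+z_3).$$
The map $(p,q)$ is onto $\mathbb F_2^3$, with kernel $\{0000,1111\}$. The least weight in a fibre is
$$1\ \text{ if }p=1,\qquad 0\ \text{ if }p=0,\ q=0,\qquad 2\ \text{ if }p=0,\ q\ne0.\tag{1}$$
The construction rests on the identity
$$\tfrac14\cdot3^{0}+\tfrac34\cdot3^{-2}=3^{-1}.$$
It says that, for uniform $q$, the mean of $3^{-\text{weight}}$ does not depend on $p$. We therefore store an inner code in the parities $p$, and use that code to randomize $q$.

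Split $y\in\mathbb F_2^{4N}$ into $N$ blocks and apply the two maps blockwise. This gives $p(y)\in\mathbb F_2^N$ and $q(y)\in\mathbb F_2^{2N}$.

**The inner code.** Let
$$\ell=\big\lceil\log_2\big(3^{N/4}\sqrt N\big)\big\rceil,$$
so that $N/3\le\ell\le N/2$ for large $N$. Start from Gallager's code (Theorem 14), and constrain coordinates to be zero, one at a time, until the dimension is $\ell$. The resulting code $K\subseteq\mathbb F_2^N$ has checks of weight at most 6 and minimum distance at least $N/50$. Fix a set $I$ of $\ell$ coordinates on which $K$ projects bijectively onto $\mathbb F_2^I$.

**The outer code.** Let $G$ be a random $2N\times N$ matrix over $\mathbb F_2$ whose rows are independent copies of
$$\sum_{i=1}^{200}\xi_i\,e_{a_i}+\sum_{i=1}^{14}e_{b_i}.$$
Here $e_j$ is a unit vector, the $\xi_i$ are fair bits, the $a_i$ are uniform in $[N]$, and the $b_i$ are uniform in $I$, all independently. Define
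$$A_G=\{y:\ p(y)\in K,\ \ q(y)=G\,p(y)\}.$$
Every defining check has weight at most $2+4\cdot214=858$.

For a random row $g$ and a fixed $w\in K$, we have
$$\eta(w):=\mathbb E(-1)^{g\cdot w}=(1-|w|/N)^{200}\,\tau(w)^{14}\ge0,\qquad\text{where }\tau(w)=1-2|w_I|/\ell .$$
The first lemma says that these biases are negligible on average.

**Lemma 7.** $\displaystyle\beta:=2^{-\ell}\sum_{w\in K\setminus\{0\}}\big(e^{2N\eta(w)}-1\big)=O(N^{-6}).$

*Proof.* For $w\ne0$, the minimum distance gives $2N\eta(w)\le6\ell e^{-4}\tau(w)^{14}\le\ell\,\tau(w)^{14}/8$.

Let $w$ be uniform in $K$, and put $T=\sqrt\ell\,\tau(w)$. Since $w_I$ is uniform, $\Pr(|T|\ge s)\le2e^{-s^2/2}$. Moreover, $\ell\tau^{14}=\ell^{-6}T^{14}$ and $\ell\tau^{14}\le T^2$. Using $e^s-1\le se^s$, we obtain
$$\beta\le\ell^{-6}\,\mathbb E\big[T^{14}e^{T^2/8}\big]=O(\ell^{-6}).\qquad∎$$

For $u\in K$, let $H_u$ be the distance from $x$ to $\{y:p(y)=u,\ q(y)=Gu\}$. Then
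$$d(x,A_G)=\min_{u\in K}H_u .$$
Put $s_u=|p(x)+u|$. Given $p(x)$ and $G$, the vector $q(x)+Gu$ is uniform. By (1), $H_u$ is then distributed as $s_u+2\,\mathrm{Bin}(N-s_u,3/4)$. Accordingly, let
$$\varphi_t(s)=\Pr\big(s+2\,\mathrm{Bin}(N-s,3/4)\le3N/4+t\big).$$

**Lemma 8.** *There is a constant $C_1$ such that, for every integer $t\le N/64$:*

*(a) $2^\ell\varphi_t(s)\le C_13^t$ for all $s$;*

*(b) if $t\ge1$ and $|s-N/2|\le\sqrt{tN}/2$, then $2^\ell\varphi_t(s)\ge\frac15\,3^te^{-t/2}$.*

*Proof.* Write $M=N-s$ and $r=3N/4+t$. If $h=s+2j$, then $2j-M=h-N$, so
$$\Pr\big(\mathrm{Bin}(M,\tfrac34)=j\big)=3^{\,h-N}\,\Pr\big(\mathrm{Bin}(M,\tfrac14)=j\big).\tag{2}$$
The factor $3^{h-N}$ does not depend on $s$. This is where the choice of blocks is used.

(a) We may assume $s\le r$, so that $M\ge N/5$. The last probability in (2) is then $O(N^{-1/2})$. Summing over $h\le r$ gives $\varphi_t(s)=O(3^{t-N/4}N^{-1/2})$. Finally, $2^\ell\le2\cdot3^{N/4}\sqrt N$.

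(b) Take $j=\lfloor(r-s)/2\rfloor$, so that $h\in\{r-1,r\}$. For some $\theta\in\{0,\frac12\}$,
$$j-\frac M4=\frac{N/2-s}{4}+\frac t2-\theta .$$
Since $1\le t\le N/64$, we get $|j-M/4|\le\frac3{16}\sqrt{tN}$ and $M\ge7N/16$. In particular, $0<j<M$. Lemma 15 gives
$$\Pr\big(\mathrm{Bin}(M,\tfrac14)=j\big)\ge\frac1{\sqrt{2M}}\exp\Big(-\frac{16(j-M/4)^2}{3M}\Big)\ge\frac{e^{-3t/7}}{\sqrt{2N}} .$$
By (2), $2^\ell\varphi_t(s)\ge3^{t-1}e^{-3t/7}/\sqrt2$, which implies the claim. ∎

*Proof of Theorem 5.* Part 2 is trivial for $t<0$. For $t\ge0$, it follows for *every* $G$ from Lemma 8(a) and a union bound over $K$. It remains to control the upper tail for some $G$.

Let $t^*=\lceil4\ln N\rceil$, fix $1\le t\le t^*$, and let $X$ count the $u\in K$ with $H_u\le3N/4+t$. Probabilities are now over both $x$ and $G$.

*First moment.* Each $s_u$ has law $\mathrm{Bin}(N,1/2)$. It therefore violates the condition of Lemma 8(b) with probability at most $2e^{-t/2}$. Call $p(x)$ *good* if at least half of the $u\in K$ satisfy the condition. By Markov's inequality, $p(x)$ is good with probability at least $1-4e^{-t/2}$. For good $p(x)$,
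$$\mu:=\mathbb E[X\mid p(x)]=\sum_{u}\varphi_t(s_u)\ge\tfrac1{10}\,3^te^{-t/2}.$$

*Second moment.* Condition on $p(x)$, and take $u\ne v$ in $K$. Then $H_u$ and $H_v$ are functions of $Q_u=q(x)+Gu$ and $Q_v=q(x)+Gv$, respectively.

The vector $Q_u$ is uniform and independent of $G$. The vector $Q_u+Q_v=G(u+v)$ has $2N$ independent bits, each of bias $\eta(u+v)$. So the density of $(Q_u,Q_v)$ with respect to a pair of independent uniform vectors is at most $(1+\eta(u+v))^{2N}$. The probability that $X$ counts both $u$ and $v$ is thus at most $e^{2N\eta(u+v)}\varphi_t(s_u)\varphi_t(s_v)$. By Lemma 8(a),
$$\mathrm{Var}(X\mid p(x))\le\mu+\sum_{u\ne v}\big(e^{2N\eta(u+v)}-1\big)\varphi_t(s_u)\varphi_t(s_v)\le\mu+C_1^2\,9^t\beta .$$

*Conclusion.* Chebyshev's inequality, applied for each good $p(x)$, gives
$$\Pr\big(d(x,A_G)>3N/4+t\big)\le4e^{-t/2}+10\cdot3^{-t}e^{t/2}+100\,C_1^2\,e^t\beta=O(e^{-t/2}).$$
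The last step uses Lemma 7 and the bound $e^{3t/2}=O(N^6)$.

Let $Y=\max\{0,\,d(x,A_G)-3N/4\}$. Since $Y\le4N$,
$$\mathbb E\,Y^2\le1+\sum_{t=1}^{t^*-1}(2t+1)\Pr(Y>t)+(4N)^2\Pr(Y>t^*)=O(1).$$
Fix a $G$ for which $\mathbb E_xY^2$ is at most this average. Together with part 2, this proves part 1. ∎

### 3.3 The Square-Root Law: Conjunctions and Monotone Decision Lists

We now show that no such construction is possible with unate formulas.

**Theorem 9.** *Let $\mathcal C$ be the class of monotone conjunctions, conjunctions, 1-DL or monotone $k$-DL. Then $\mathcal C$ is $\rho$-robustly learnable with $\lambda$-LEQs in time*
$$\mathrm{poly}(n/\epsilon)\,\exp\big(O((\rho-\lambda)^2/\rho)\big)\log(2/\delta).$$
*If $\rho\le n/2$, every $\lambda$-local learner with $\epsilon=1/4$ needs at least $\frac12\exp((\rho-\lambda)^2/\rho)$ examples. In particular, for $\lambda\le n/8$ the extrapolation threshold is $\sqrt{\lambda\log n}+\log n$.*

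The upper bound rests on the following anticoncentration estimate.

**Lemma 10.** *For each $k$ there is $C_k$ such that every unate $k$-CNF $A$ with $V_\rho(A)\ge\epsilon>0$ satisfies*
$$V_\lambda(A)\ge(\epsilon/2)^{C_k}\exp\big(-C_k(\rho-\lambda)^2/\rho\big).$$

*Proof.* After negating variables, all literals are positive. Take a maximal family of variable-disjoint clauses. Let $\nu$ be its size and $T$ its set of variables. Setting $T$ to 1 satisfies every clause, so $d(x,A)\le k\nu$ and $V_0(A)\ge2^{-k\nu}$. Since $(\rho-\lambda)^2/\rho$ increases with $\rho$, we may assume $\lambda<\rho\le k\nu$.

Put $t=\rho-\lambda$ and $s=2^{-k-1}\nu$. If $t>s$, then $\nu\le4^{k+1}k\,t^2/\rho$. If $e^{-s/4}>\epsilon/2$, then $\nu\le2^{k+3}\ln(2/\epsilon)$. In either case the bound on $V_0(A)$ suffices, so assume that neither holds.

The point $x$ violates each clause of the family independently, with probability at least $2^{-k}$. By Chernoff's bound, it violates fewer than $s$ of them with probability at most $e^{-s/4}$. So, with probability at least $\epsilon/2$, there is a solution $y\ge x$ within distance $\rho$ that differs from $x$ in at least $s$ coordinates of $T$.

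Select each coordinate of $T$ independently with probability $\theta=t/s$, and obtain $x'$ by setting the selected coordinates of $x$ to 1. A binomial variable with mean at least the integer $t$ is at least $t$ with probability at least $1/2$. So, given $x$ and $y$, with probability at least $1/2$ we select $t$ or more coordinates where they differ. In that case $d(x',A)\le d(x',x'\vee y)\le\lambda$. Hence $\Pr(d(x',A)\le\lambda)\ge\epsilon/4$.

The density of $x'$ with respect to the uniform distribution has second moment
$$(1+\theta^2)^{|T|}\le\exp(k\nu t^2/s^2)\le\exp(4^{k+1}k^2t^2/\rho).$$
By Cauchy–Schwarz, $(\epsilon/4)^2\le V_\lambda(A)\exp(4^{k+1}k^2t^2/\rho)$. ∎

*Proof of Theorem 9.* The upper bound follows from Lemmas 3 and 10.

For the lower bound, the conjunctions $x_1\wedge\dots\wedge x_{2\rho-1}$ and $x_1\wedge\dots\wedge x_{2\rho}$ disagree on a subcube $A$ of codimension $2\rho$. Thus $d(x,A)\sim\mathrm{Bin}(2\rho,1/2)$. This gives $V_\rho(A)>1/2$ and $V_\lambda(A)\le e^{-(\rho-\lambda)^2/\rho}$, and Lemma 2 applies. Negating all variables turns both concepts into monotone 1-decision lists, so that class is covered too.

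Finally, $t^2/(\lambda+t)=O(\log n)$ if and only if $t=O(\sqrt{\lambda\log n}+\log n)$. ∎

### 3.4 Failure of the Square-Root Law at Width Two

**Theorem 11.** *There are constants $\epsilon_0,\rho_0>0$ such that the following holds whenever $\rho_0\le\rho\le n/3$ and $\rho-\lambda\ge\rho^{0.49}$. Every $\lambda$-local $\rho$-robust learner for 2-CNF with accuracy $\epsilon_0$ needs at least $\exp(\rho^{0.01})$ examples.*

A 2-CNF cannot express a parity check on three variables. We instead build a formula whose *nearest* solution to a typical point satisfies the checks. The code that we simulate has the following property.

**Lemma 12.** *Let $\ell$ be large, and let $L$ be even with $\ell^2\le L\le\ell^{25}$. Let $K\subseteq\mathbb F_2^L$ be a linear code of dimension $\ell$ whose nonzero weights are all within $L/(2\ell)$ of $L/2$. Put*
$$\Delta=\Big\lfloor\sqrt{(L/2)\ln(2^\ell/L)}\Big\rfloor,\qquad r=L/2-\Delta .$$
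*Then $V_r(K)\ge\kappa_0$ for an absolute constant $\kappa_0>0$, and $V_{r-t}(K)\le L\,e^{-4\Delta(t-1)/L}$ for $t\ge1$.*

*Proof.* Hoeffding's inequality and a union bound give $V_{r-t}(K)\le2^\ell e^{-2(\Delta+t)^2/L}$. The second claim follows from $(\Delta+t)^2\ge(\Delta+1)^2+2\Delta(t-1)$.

For the first claim, let $X$ count the codewords at distance exactly $r$ from $x$. Since $\Delta^4/L^3\le1$, Lemma 15 shows that each codeword is counted with probability $\pi=\Omega(L^{-1/2}e^{-2\Delta^2/L})$. Hence $\mathbb EX=\Omega(\sqrt L)$.

Suppose that two distinct codewords agree in $a$ positions. Both are counted only if $x$ differs from them in exactly $a/2-\Delta$ of these positions, and agrees with each in exactly half of the others. By Lemma 15, this has probability $O(L^{-1}e^{-2\Delta^2/a})$. Now
$$2\Delta^2/a\ge(4\Delta^2/L)(1-1/\ell)\ge4\Delta^2/L-2,$$
so this probability is $O(\pi^2)$. Therefore $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2=\Omega(1)$. ∎

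*Proof of Theorem 11.* Let $\ell=\lfloor\rho^{1/24}\rfloor$, $M=2\ell^3$ and $W=12\ell^{14}$. An integer $R\in[\ell^{21}/2,\,2\ell^{21}]$ will be chosen below.

Choose $M$ nonzero linear forms on $\mathbb F_2^\ell$ such that, at every nonzero vector, the number of forms equal to 1 is within $M/(2\ell)$ of $M/2$. Random forms fail with probability at most $2^{\ell+1}e^{-\ell}+M2^{-\ell}<1$. Repeating each form $R$ times gives a code $K$ of length $L=MR$ to which Lemma 12 applies, with $\Delta=\Theta(\ell^{12.5})$. Fix a circuit of $S\le2\ell^4$ two-input XOR gates that computes all the forms.

*The formula.* There are three kinds of variables.

- Each of the $\ell$ inputs and $S$ gates has a *wire* variable.
- Each form has a group of $R$ *copy* variables, constrained to equal the wire that computes it.
- For each gate, and each of the four correct patterns on its three wires, there is a group of $W$ *reward* variables. Each of them implies each of the three literals of that pattern.

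These constraints form a 2-CNF $A$. Attaching variables to accepting patterns is the device of Feige et al. (1996).

*The distance to the formula.* Call $x$ *typical* if the number of ones in each copy group is within $\sqrt{\ell R}$ of $R/2$, and the number in each reward group is within $\sqrt{\ell W}$ of $W/2$. This fails with probability at most $2(M+4S)e^{-2\ell}\le e^{-\ell}$. Let $x$ be typical, and let $x'$ be its restriction to the copy variables.

Consider a wire assignment $\omega$ that violates $v(\omega)$ gates. It determines the copy variables; let $H(\omega)$ be their distance from $x'$. It forces exactly $3S+v(\omega)$ reward groups to zero and leaves the others free. So the distance from $x$ to the nearest solution extending $\omega$ differs from
$$H(\omega)+(3S+v(\omega))\,W/2\tag{3}$$
by at most $E:=\lceil\ell+S+4S\sqrt{\ell W}\rceil=O(\ell^{11.5})$.

For every $\omega$ we have $|H(\omega)-L/2|\le M\sqrt{\ell R}<W/4$. Thus (3) is minimized at an assignment with $v(\omega)=0$. The copy vectors of those assignments are exactly the words of $K$. Hence
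$$\big|d(x,A)-d(x',K)-3SW/2\big|\le E.\tag{4}$$

*The choice of $R$.* With $r$ as in Lemma 12, let
$$f(R)=r+3SW/2+E=\ell^3R+O(\ell^{18}).$$
Since $\Delta$ is nondecreasing in $R$ on our range, $f(R+1)-f(R)\le\ell^3$. As $\rho=(1+o(1))\ell^{24}$, some $R$ in the range satisfies $\rho-\ell^3<f(R)\le\rho$. The formula then has $(2+o(1))\rho\le n$ variables.

By (4) and Lemma 12, $V_\rho(A)\ge\kappa_0-e^{-\ell}$. On the other hand, $\rho^{0.49}\ge\ell^{11.76}$. So if $x$ is typical and $d(x,A)\le\lambda$, then
$$d(x',K)\le r+2E+\ell^3-\ell^{11.76}\le r-\tfrac12\ell^{11.76}.$$
Lemma 12 now gives $V_\lambda(A)\le e^{-\ell}+L\exp(-\Omega(\ell^{0.26}))$. Since $\rho^{0.01}=O(\ell^{0.24})$, the theorem follows from Lemma 2, applied to $A$ and an unsatisfiable formula with $\epsilon_0=\kappa_0/4$. ∎

## 4 A Local Membership Query Lower Bound for Monotone Conjunctions

By Theorem 9, LEQs of radius $\lambda$ make monotone conjunctions robustly learnable beyond radius $\lambda$. We show that membership queries do not raise the robustness threshold above $\log n$ until their radius approaches $n/2$.

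**Theorem 13.** *Let $\lambda\ge1$ and $1\le\rho\le n/4$, and put*
$$g=\max\{0,\,n/2-\lambda\},\qquad\Psi=g\cdot\min\{g,\rho\}/n .$$
*If a $\rho$-robust learner for monotone conjunctions with $\epsilon=1/6$ uses $m$ examples and $m'$ queries to $\lambda$-LMQ, then $m+m'\ge\frac14e^{\Psi/2}$. Conversely, there is such a learner, for any $\epsilon$ and $\delta$, running in time $\mathrm{poly}(n/\epsilon)\,e^{O(\Psi)}\log(2/\delta)$.*

*Proof. Lower bound.* We may assume $g>0$. Write $c_I$ for the conjunction of the variables in $I$, and let $I$ be a uniformly random set of size $2\rho$. For every such $I$,
$$\mathsf R_\rho(c_I,c_{[n]})\ge\tfrac12\big(1-2^{-(n-2\rho)}\big)\ge\tfrac38>2\epsilon.$$

Run the learner on $c_{[n]}$. Except with probability $me^{-g^2/(2n)}$, every example has at least $n/2-g/2$ zeros. Every example and query then has at least $g/2$ zeros. This run is independent of $I$, and each such point satisfies $c_I$ with probability at most $(1-g/(2n))^{2\rho}\le e^{-g\rho/n}$.

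So the coupled runs on $c_I$ and $c_{[n]}$ differ with probability at most $2(m+m')e^{-\Psi/2}$. As in Lemma 2, they must differ with probability at least $1/2$.

*Upper bound.* Let the target be $c_I$. Once the learner has a positive point within distance $\lambda-1$ of an example, querying its $n$ neighbours reveals $I$.

Suppose that $g\le\rho$. By Lemma 15, an example is within distance $\lambda-1$ of the all-ones point with probability at least $(2n)^{-1/2}e^{-4(g+1)^2/n}$. That point is positive, so repeated sampling suffices.

Suppose that $g>\rho$. Draw an example and a random set $J$ of $2\lambda-2$ coordinates, and set those coordinates to 1. With probability at least $1/2$, this changes at most $\lambda-1$ bits, in which case we query the result. By Jensen's inequality, a trial finds a positive point with probability at least
$$\tfrac12\,\mathbb E\,2^{-|I\setminus J|}\ge\tfrac12\,2^{-|I|(2g+2)/n}.$$
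If $|I|\le4\rho+8\ln(1/\epsilon)$, the stated number of trials succeeds with probability at least $1-\delta$. If no trial succeeds, output the constant 0. For larger $I$, this hypothesis has robust risk at most $e^{-|I|/8}\le\epsilon$. ∎

For fixed $\gamma>0$ and $\lambda\le(1/2-\gamma)n$, we have $\Psi\ge\gamma^2\rho$. The lower bound is then exponential in $\rho$, as Gourdeau et al. (2022b) asked. For $\lambda\ge n/2-O(\sqrt{n\log n})$, polynomial time suffices.

## 5 Conclusion

Under the uniform distribution, the robustness that extends past the query radius depends on the structure of the target. It grows like $\sqrt{\lambda\log n}$ for conjunctions and monotone decision lists. It grows more slowly at width two, and it stays at $\log n$ once the width exceeds an absolute constant. Three questions remain open.

1. What is the extrapolation threshold of $k$-CNF for $2\le k<858$? For $\lambda\ge\log^{101}n$, we only place it between $\log n$ and $O(\lambda^{0.49})$.
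2. What is the least width for which the distance to a formula can have unbounded mean and bounded variance?
3. How does the optimal base in Theorem 4 depend on $k$?

## A Useful Results

**Theorem 14** (Gallager, 1963, Chapter 2, the $(3,6)$-regular ensemble). *For every sufficiently large multiple $N$ of 6, there is a binary linear code of length $N$, dimension at least $N/2$ and minimum distance at least $N/50$, defined by parity checks of weight 6.*

Let $D(a\|\theta)$ be the binary relative entropy in nats. We use the elementary estimates
$$D(a\|\theta)\le\frac{(a-\theta)^2}{\theta(1-\theta)},\qquad2s^2\le D\big(\tfrac12-s\,\big\|\,\tfrac12\big)\le2s^2+O(s^4).$$

**Lemma 15** (see MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). *For $0<j<M$ and $0<\theta<1$,*
$$\frac{e^{-MD(j/M\|\theta)}}{\sqrt{2M}}\le\Pr\big(\mathrm{Bin}(M,\theta)=j\big)\le\sqrt{\frac{M}{j(M-j)}}\;e^{-MD(j/M\|\theta)} .$$
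*The lower bound also holds for $j\in\{0,M\}$. For fixed $\theta$, every point probability is $O(M^{-1/2})$.*

## B Optimality of the Exponent in Theorem 4

Together with Lemma 3, the next proposition gives the upper bound used in Corollary 6. Its first step follows the induction on disjoint clauses of Gourdeau et al. (2022a).

**Proposition 16.** *For each $k$ there is $C_k$ such that, for $\lambda<\rho$, every $k$-CNF $A$ with $V_\rho(A)\ge\epsilon>0$ satisfies $V_\lambda(A)\ge(\epsilon/2)^{C_k}\,2^{-C_k(\rho-\lambda)}$.*

*Proof.* We first claim that there is an integer $b_k\ge1$ with the following property. For every integer $L\ge1$, every $k$-CNF can be written as $A'\cup A''$, where $A'$ is a union of subcubes of codimension at most $b_k(\rho+L)$ and $V_\rho(A'')\le2^{-L}$.

The claim is trivial for constant formulas, and hence for $k=0$. Otherwise, discard tautological clauses and take a maximal family of $\nu$ variable-disjoint clauses.

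- If $\nu\ge2^{k+3}(\rho+L)$, the expected number of violated clauses in the family is at least $8(\rho+L)$. Chernoff's bound gives $V_\rho(A)\le2^{-L}$, so take $A''=A$.
- Otherwise the family has at most $h=k2^{k+3}(\rho+L)$ variables, and each assignment to them leaves a $(k-1)$-CNF. Decompose each of these formulas with parameter $L+h$, intersect with the corresponding assignment, and take unions. The exceptional sets contribute at most $2^h2^{-L-h}$ to $V_\rho$. The codimensions are at most $h+b_{k-1}(\rho+L+h)$.

This proves the claim. Apply it with $L=\lceil\log_2(2/\epsilon)\rceil$ and put $w=b_k(\rho+L)$. Then $V_\rho(A')\ge\epsilon/2$.

A point at distance $r$ from $A'$ has at least $r$ neighbours at distance $r-1$. A point at distance $r-1$ has at most $w$ neighbours at distance $r$, because the flipped coordinate must be fixed by its nearest subcube. Hence $V_r(A')\le(1+w/r)V_{r-1}(A')$, and
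$$\frac{V_\rho(A')}{V_\lambda(A')}\le\prod_{r=\lambda+1}^{\rho}\Big(1+\frac wr\Big).$$

If $L\le\rho$, each factor is at most $3b_k\rho/r$. Since $\rho!/\lambda!\ge(\rho/e)^{\rho-\lambda}$, the product is at most $(3eb_k)^{\rho-\lambda}$. If $L>\rho$, the product is at most $\binom{w+\rho}{\rho}\le2^{3b_kL}$. In both cases the result follows from $V_\lambda(A)\ge V_\lambda(A')$. ∎
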